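# A Dichotomy for Incremental Packing with 0/1 Constraint Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the incremental model of Hartline and Sharp, constraints loosen over $k$ levels and a solution may only grow. They asked whether polytime problems stay polytime in this model. We answer the question for the max sum objective on packing integer programs with a 0/1 constraint matrix, where capacities are given in binary and may all rise, items appear over time, and items may be taken in any number of copies.

Delete repeated rows and columns. If each connected block then has at most two ones per column or at most two ones per row, the problem for that fixed matrix is in P. Otherwise it is NP-hard for that one matrix. Among totally unimodular 0/1 matrices, only bipartite $b$-matching and its transpose remain tractable unless P = NP, and these are exactly the cases in which the linear relaxation stays exact.

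The same technique shows that integral incremental flow is weakly NP-hard on one fixed network. We also show that the two cases of max ratio matching left open by Hartline and Sharp are polytime equivalent to bipartite exact matching.

**Keywords:** incremental optimization, dichotomy theorems, integer programming, total unimodularity, network flow

## 1 Introduction

Hartline and Sharp [1] study packing problems whose constraints rise over time and whose solutions can never give anything back. They ask whether this requirement can make an easy problem hard, and their examples point both ways. Maximizing the sum of the values over all levels is easy for bipartite matching but NP-hard for max flow. We know of no result that says where the line between these behaviors falls.

For example, consider a carrier that sells permanent contracts of three grades, in quantities $x$, $y$ and $u$. There is one quota on $x$, one on $x+y$, and one on $x+y+u$. With fixed quotas and prices, the greedy algorithm finds the most profitable mix. Now let the quotas grow and let better prices become available over time, according to a known schedule. The problem still has three variables and three constraints per level, yet we will see that it is NP-hard. On the other hand, $b$-matching with rising vertex capacities stays polytime in every graph.

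A single condition explains both facts. Call a 0/1 matrix *tame* if, after repeated rows and columns are deleted, each connected block has at most two ones in every column or at most two ones in every row. Call it *wild* otherwise.

**Our Results.** Our main result classifies every 0/1 matrix under the max sum objective. The incremental problem is in P for each fixed tame matrix and NP-hard for each fixed wild matrix (Theorems 1 and 2). The reason for hardness is that a wild matrix, run through time, can add one integer register to another.

Totally unimodular matrices are those whose single-level linear relaxation is always integral. For these, the classification extends to arbitrary classes of matrices, with the matrix part of the input (Theorem 3). If every member of the class is tame, the incremental relaxation is integral too. One wild member makes the class NP-hard.

The model lets every capacity rise, lets more valuable items appear later, and allows any number of copies of an item. The hardness proof uses these features, as well as binary capacities. Large numbers are unavoidable, since for a fixed matrix dynamic programming runs in pseudo-polynomial time. When the matrix may grow, the problem is strongly NP-hard already for interval matrices (Theorem 4).

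We then return to the problems of [1]. Incremental flow, exactly as defined there with integral flows, is NP-hard under both objectives on a single network with 26 nodes (Theorem 5). The complexity of max ratio bipartite matching was left open in [1] for three levels with unit weights, and for polysize weights. For a fixed number of levels, both cases are equivalent to bipartite exact matching, and so have randomized polytime algorithms. For an unbounded number of levels, unit weights are already NP-hard (Theorem 6). Table 1 gives a summary.

Section 2 defines the problems. Section 3 proves the dichotomy, and Section 4 treats flow and matching under the max ratio objective.

**Related Work and Extensions.** Incremental flow is studied in [2], where hardness comes from large networks with few levels. Incremental knapsack is strongly NP-hard [3], has an approximation scheme [4], and has been extended to time-dependent profits [5]. In the models of [6, 7], the algorithm chooses which elements become available, so the questions there are different.

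Repeating a fixed matrix many times is familiar from $n$-fold integer programming, which is polytime for *every* fixed block [8]. Our copies are linked in a chain instead. Ganian and Ordyniak [9] show that integer programs with small treewidth and small coefficients can be NP-hard. They are free to design their constraints, whereas our matrix is prescribed. We borrow the encoding of formulas by forbidden residues from Stockmeyer and Meyer [10]. The rounding property in the proof of Theorem 1 is known [11], and we include a short proof.

Exact matching was introduced in [12] and has a randomized polytime algorithm [13]. A deterministic algorithm for bipartite graphs has been announced [14], but we do not rely on it.

Our classification does not cover matrices with larger entries, instances in which all items are present from the start, or a prescribed set of capacities that never rise.

**Table 1.** Complexity of incremental problems, all of which are polytime at a single level. Capacities are in binary.

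| Problem | Objective | Complexity |
|---|---|---|
| Fixed tame matrix | max sum | P |
| Fixed wild matrix | max sum | NP-hard |
| All tame totally unimodular matrices | max sum | P, by linear programming |
| All interval matrices | max sum | strongly NP-hard |
| Integral flow on one fixed network | both | NP-hard |
| Bipartite matching, fixed $k\ge3$ (or $k\ge 2$ with polysize weights) | max ratio | equivalent to exact matching |
| Bipartite matching, $k$ in the input | max ratio | NP-hard |

## 2 Preliminaries

**Single-Level Problems.** Let $A\in\{0,1\}^{m\times n}$ have no zero row or column. Its rows are *resources* and its columns are *types*. An *item* has a type and a nonnegative integer value. Each copy of an item of type $j$ uses one unit of every resource $i$ with $A_{ij}=1$. A multiset of items with type counts $\mathbf x$ is feasible for capacities $\mathbf b$ if $A\mathbf x\le \mathbf b$. For fixed $A$, a most valuable feasible multiset can be found in polytime [15].

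**Incremental Problems.** An instance has $k$ levels and capacities $\mathbf b_1\le\dots\le \mathbf b_k$ in $\mathbb Z_{\ge0}^m$. Each item is available from some level on. A solution is a chain $S_1\subseteq\dots\subseteq S_k$ in which $S_\ell$ is feasible at level $\ell$. Following [1], the *max sum* objective is $\sum_\ell v(S_\ell)$. The *max ratio* objective is $\min_\ell v(S_\ell)/\mathrm{OPT}_\ell$, where $\mathrm{OPT}_\ell$ is the optimum of level $\ell$ alone.

### 2.1 Packing Programs

Let $v_{\ell j}$ be the largest value of a type $j$ item available at level $\ell$, or zero if there is none. Then $\mathbf v_1\le\dots\le\mathbf v_k$, and every such sequence can occur. A copy added at level $\ell$ is counted $k-\ell+1$ times. With $\mathbf p_\ell=(k-\ell+1)\mathbf v_\ell$, the max sum problem $\Pi(A)$ is therefore the integer program

$$\max\ \sum_{\ell=1}^k \mathbf p_\ell\cdot(\mathbf x_\ell-\mathbf x_{\ell-1})\quad\text{subject to}\quad \mathbf 0=\mathbf x_0\le \mathbf x_1\le\dots\le \mathbf x_k,\quad A\mathbf x_\ell\le \mathbf b_\ell. \tag{1}$$

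The *reduced* matrix keeps one copy of each distinct row and column of $A$. Its *incidence graph* joins row $i$ to column $j$ when $A_{ij}=1$, and the components of this graph are the *blocks*. Thus $A$ is wild exactly when some block contains both a row and a column of degree at least three.

### 2.2 Flow and Matching

In *incremental flow*, a directed network has non-decreasing arc capacities. A solution is a sequence of integral $s$-$t$ flows that is non-decreasing on every arc.

In *incremental bipartite matching*, the edge sets are $E_1\subseteq\dots\subseteq E_k$. An edge has *level* $\ell$ if it first appears in $E_\ell$. We may assume that a solution is a single matching $M$, with $M_\ell=M\cap E_\ell$.

*Bipartite exact matching* asks whether a bipartite graph with some red edges has a perfect matching with exactly $q$ red edges.

## 3 The Max Sum Objective

We begin with the tractable side of the dichotomy.

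**Theorem 1.** *For every fixed tame matrix $A$, the problem $\Pi(A)$ is in P.*

*Proof.* We allow arbitrary profits $\mathbf p_\ell$. Merge repeated rows by keeping the smaller capacity at each level, and repeated columns by keeping the larger profit. Blocks do not interact, so assume there is only one.

Suppose every column has at most two ones. Create a vertex $(i,\ell)$ of capacity $b_{\ell i}-b_{\ell-1,i}$ for each row and level, where $\mathbf b_0=\mathbf 0$. If column $j$ lies in rows $i$ and $i'$, then for all $a,a'\le\ell$ join $(i,a)$ to $(i',a')$ by an edge with label $(j,\ell)$ and weight $p_{\ell j}$. If $j$ lies in only one row, use an extra vertex of capacity $\sum_i b_{ki}$ as the second endpoint.

A $b$-matching gives a solution of (1) of the same value: each use of an edge labeled $(j,\ell)$ adds a copy of type $j$ at level $\ell$. Conversely, given a solution of (1), assign the uses of each resource, in order of level, to its units of capacity in order of appearance. This gives a $b$-matching of the same value. Maximum weight $b$-matching is polytime with binary capacities [16].

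Now suppose every row has at most two ones. Each constraint of (1) then has the form $\mathbf a\cdot\mathbf x\le c$, where $c$ is an integer and $\mathbf a$ has at most two nonzero entries, each $\pm1$. Let $\mathbf x^*$ be an optimal fractional solution, and let $\mathbf x$ be an optimal integer solution closest to it in the $\ell_1$ norm. We claim that $D=\|\mathbf x-\mathbf x^*\|_\infty<1$.

Suppose not. Let $\mathbf g$ equal the sign of $\mathbf x-\mathbf x^*$ on the coordinates that attain $D$, and zero elsewhere. Whenever $\mathbf a\cdot\mathbf g\neq0$, the number $\mathbf a\cdot(\mathbf x-\mathbf x^*)$ has the same strict sign. There are three cases to check.

- If $\mathbf a\cdot\mathbf g>0$, the constraint is slack at $\mathbf x^*$.
- If $\mathbf a\cdot\mathbf g=-1$, it has positive slack at $\mathbf x$, hence slack at least $1$.
- If $\mathbf a\cdot\mathbf g=-2$, it has slack at least $2D\ge2$ at $\mathbf x$.

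So $\mathbf x-\mathbf g$ is feasible, and so is $\mathbf x^*+\epsilon\mathbf g$ for small $\epsilon>0$. The latter shows that the objective is nonpositive on $\mathbf g$. Hence $\mathbf x-\mathbf g$ is optimal and closer to $\mathbf x^*$, a contradiction.

This leaves at most $2^n$ candidates for each $\mathbf x_\ell$, and dynamic programming over the levels finds the best sequence. □

**Theorem 2.** *For every fixed wild matrix $A$, the problem $\Pi(A)$ is NP-hard.*

The proof treats the levels as the steps of a computation. A *program* over $A$ is a list of instructions acting on a state $\mathbf z\in\mathbb Z^n$, initially zero. There are three kinds of instruction:

- *guess* $j$, which replaces $z_j$ by an arbitrary number;
- *test* $(A\mathbf z)_i=c$, for an integer $c$;
- *test* $(A\mathbf z)_i\le c$, for an integer $c$.

A *run* is a choice of guesses that passes every test. It is *$N$-bounded* if all entries stay in $[-N,N]$. A *rational run* is defined in the same way with $\mathbf z\in\mathbb Q^n$.

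We write $j\leftarrow i$ for "guess $j$, then test $(A\mathbf z)_i=0$". When $A_{ij}=1$, this sets $z_j$ to minus the sum of the other entries in row $i$.

**Lemma 1.** *Given a program over $A$ and a positive integer $N$, one can build in polytime an instance of $\Pi(A)$ and a threshold with the following properties.*

*(a) An $N$-bounded run gives a solution with value above the threshold. An $N$-bounded rational run gives such a fractional solution.*

*(b) An integer solution with value above the threshold gives a run.*

*All numbers in the instance are polynomial in $N$, the size of $A$, and the length and constants of the program.*

*Proof.* Create one level for each instruction. A column is *open* at a level if it is guessed there, and *closed* otherwise. Add a last level $k$ at which every column is open and every row is tested for equality with zero. Any $N$-bounded run extends to this level by setting $\mathbf z_k=\mathbf 0$.

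Define offsets by $\mathbf o_0=\mathbf 0$, and obtain $\mathbf o_\ell$ from $\mathbf o_{\ell-1}$ by adding $2N$ to each open column. A test of row $i$ with constant $c$ at level $\ell$ imposes the *bound*

$$(A\mathbf x_\ell)_i\le(A\mathbf o_\ell)_i+c.$$

Let $b_{\ell i}$ be the least right-hand side of a bound on row $i$ at level $\ell$ or later. These capacities are non-decreasing. Since $A\ge0$, a non-decreasing sequence $(\mathbf x_\ell)$ obeys the capacities exactly when it obeys all the bounds.

An $N$-bounded run gives such a sequence, namely $\mathbf x_\ell=\mathbf o_\ell+\mathbf z_\ell$. So if some capacity is negative, there is no $N$-bounded run, even a rational one. In that case we output an instance with zero capacities and threshold zero.

It remains to enforce the equality tests and keep closed columns still. For $\ell<k$, let $\mathbf y_\ell$ be the indicator vector of the row tested for equality at level $\ell$, if there is one, and zero otherwise. Let $\mathbf y_k=(2k+1)\mathbf 1$. Let $\boldsymbol\sigma_\ell$ be the indicator vector of the closed columns, and put

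$$\boldsymbol\pi_\ell=A^{T}(\mathbf y_\ell+\dots+\mathbf y_k)-\boldsymbol\sigma_\ell .$$

Every feasible sequence satisfies

$$\Phi:=\sum_\ell\boldsymbol\pi_\ell\cdot(\mathbf x_\ell-\mathbf x_{\ell-1})=\sum_\ell \mathbf y_\ell\cdot A\mathbf x_\ell-\sum_\ell\boldsymbol\sigma_\ell\cdot(\mathbf x_\ell-\mathbf x_{\ell-1})\le K,$$

where $K$ is the sum of the right-hand sides of the bounds from equality tests, weighted by the $\mathbf y_\ell$. Equality holds exactly when those bounds are tight and no closed column moves. This is the same as saying that $\mathbf z_\ell=\mathbf x_\ell-\mathbf o_\ell$ is a run.

Finally we realize these profits by item values. We have $\pi_{\ell j}\ge2k$ and $\pi_{\ell j}-\pi_{\ell+1,j}\le2$. Hence $(k-\ell)(\pi_{\ell j}-\pi_{\ell+1,j})\le\pi_{\ell+1,j}$, which says that $\pi_{\ell j}/(k-\ell+1)$ is non-decreasing in $\ell$. Put

$$Q=1+k\sum_i b_{ki},\qquad v_{\ell j}=\lfloor Q\pi_{\ell j}/(k-\ell+1)\rfloor .$$

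A solution contains at most $\sum_i b_{ki}$ copies, so its value lies in $(Q\Phi-Q,\,Q\Phi]$. For integer solutions, $\Phi$ is an integer. The threshold $Q(K-1)$ therefore satisfies (a) and (b). □

We say that $A$ has an *adder* if the state can hold a pair $(Y,U)$, initially $(0,0)$, and there are programs of constant length that

1. replace $Y$, or replace $U$, by an arbitrary number;
2. replace $Y$ by $Y+gU$, or by $Y-gU$;
3. test $Y+eU\le c$, or test $Y+eU\ge c$, leaving the pair unchanged.

Here $g$ and $e$ are constants, with either $g=1$ and $|e|\le1$, or $g=3$ and $e=-1$. The programs must have these effects over both $\mathbb Z$ and $\mathbb Q$. Each outcome must be reachable with all entries at most a constant times the largest absolute value held before or after.

**Lemma 2.** *Suppose $A$ has an adder. From a 3-SAT formula one can build in polytime a program and a number $N$ such that a satisfiable formula gives an $N$-bounded run and an unsatisfiable formula gives no run. There is also a program that has a rational run but no run.*

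*Proof.* Let $q\ge2$ be coprime to $3$, and let $0\le a<q$. Choose an integer $\lambda$ with $g\lambda+e=\pm q$ and $|\lambda|\le q+1$. Consider the following block.

1. Guess $U$.
2. Add $g\lambda U$ to $Y$, in $|\lambda|$ steps.
3. Test $a+1\le Y+eU\le a+q-1$.
4. Undo the additions.

In terms of the original $Y$, the tested quantity is $Y\pm qU$. So the block preserves $Y$, and it can be passed exactly when $Y\not\equiv a\pmod q$. Its length is $O(q)$.

Give the variables of the formula the smallest primes greater than $3$. Guess $Y$, and forbid every residue except $0$ and $1$ modulo each prime. The remaining values of $Y$ encode truth assignments, and by the Chinese remainder theorem every assignment occurs. Each clause, unless it is a tautology, forbids one residue modulo the product of its primes.

All moduli are polynomially bounded, so the program has polynomial length. It has a run exactly when the formula is satisfiable. In that case we may take $0\le Y<P$, where $P$ is the product of all the primes, and then $N=O(P^2)$ suffices.

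For the last claim, guess $Y$ and forbid both residues modulo $2$. With rational $U$, every block can be passed. □

We now look for adders. We describe a small matrix by writing its rows as linear forms in its columns. Three *patterns* are needed, where $\tau\in\{0,1\}$ and $\eta\in\{1,-1\}$:

$$\begin{array}{lllll}
\Gamma_1: & \alpha=x+y+u, & \beta=x+y, & \gamma=x+\tau u; & \\
\Gamma_2: & \alpha=\eta x+y+u, & \beta=x+w, & \gamma=x, & \delta=y+\tau w;\\
\Gamma_3: & \alpha=w+y+u, & \beta=x+y, & \gamma=x+\tau u, & \delta=x+w.
\end{array}$$

The matrix $A$ *simulates* a pattern if each instruction over the pattern can be carried out by a constant number of instructions over $A$. In particular, $A$ simulates each of its submatrices, since columns that are never guessed stay zero.

**Lemma 3.** *Every wild matrix simulates one of the patterns.*

*Proof.* We work in a block of the reduced matrix that has a row and a column of degree at least three.

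Suppose first that two rows share two columns. The rows are distinct, so some column $u$ lies in exactly one of them. Call that row $\alpha$ and the other $\beta$. The two shared columns are also distinct, so some row $\gamma$ contains exactly one of them. Call that column $x$ and the other $y$. This is $\Gamma_1$.

From now on, any two rows share at most one column. Take a shortest path in the incidence graph from a column of degree at least three to a row of degree at least three. Write it as

$$j_0,\ i_1,\ j_1,\ \dots,\ j_{h-1},\ i_h=\alpha .$$

By minimality, the path is induced and its inner vertices have degree two.

The columns $j_0,\dots,j_{h-1}$ can be *collapsed* into one. To do so, follow every guess of $j_0$ by $j_1\leftarrow i_1,\ \dots,\ j_{h-1}\leftarrow i_{h-1}$. The entry in $j_{h-1}$ is then always $\eta=(-1)^{h-1}$ times the entry in $j_0$. The columns $j_1,\dots,j_{h-1}$ can be collapsed in the same way.

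*Case 1: some row $\beta\ne i_1$ contains $j_0$ and also a column $y\neq j_{h-1}$ of $\alpha$.* Then $h\ge2$, as otherwise $\alpha$ and $\beta$ would share two columns. Let $\gamma$ be a third row containing $j_0$, and let $u$ be a third column of $\alpha$. Since rows share at most one column, $\gamma$ does not contain $y$ and $\beta$ does not contain $u$.

If $h$ is odd, collapse $j_0,\dots,j_{h-1}$ into $x$ to obtain $\Gamma_1$. If $h$ is even, let $x=j_0$ and $\delta=i_1$, and collapse $j_1,\dots,j_{h-1}$ into $w$ to obtain $\Gamma_3$.

*Case 2: there is no such row.* Take two rows other than $i_1$ that contain $j_0$. Some column $w$ lies in exactly one of them. Call that row $\beta$ and the other $\gamma$. The column $w$ is off the path, and by the case assumption it is not in $\alpha$.

Next take two columns of $\alpha$ other than $j_{h-1}$. Some row $\delta$ contains exactly one of them. Call that column $y$ and the other $u$. The row $\delta$ is off the path. By the case assumption, $\delta$ does not contain $j_0$, and neither $\beta$ nor $\gamma$ contains $y$ or $u$. Collapsing $j_0,\dots,j_{h-1}$ into $x$ gives $\Gamma_2$. □

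**Lemma 4.** *Every pattern has an adder.*

*Proof.* *Pattern $\Gamma_1$.* Hold $(y,u)=(Y,U)$, and use $x$ as scratch space. Both numbers can be guessed directly. The program $x\leftarrow\alpha,\ y\leftarrow\beta$ adds $U$ to $Y$. The program $x\leftarrow\beta,\ y\leftarrow\alpha$ subtracts it.

Let $\alpha'=\beta$ if $\tau=0$, and $\alpha'=\alpha$ if $\tau=1$, so that $\alpha'-\gamma=y$. After $x\leftarrow\gamma$ we have $\alpha'=Y$, and after $x\leftarrow\alpha'$ we have $\gamma=-Y$. This gives both tests, with $g=1$ and $e=0$.

*Pattern $\Gamma_2$.* Hold $(x,y,u,w)=(0,Y,-Y,\eta U)$. To guess $U$, guess $w$. To guess $Y$, guess $y$ and then run $u\leftarrow\alpha$. The program

$$x\leftarrow\beta,\quad y\leftarrow\alpha,\quad x\leftarrow\gamma,\quad u\leftarrow\alpha$$

adds $U$ to $Y$. The same program with $y$ and $u$ exchanged subtracts it.

With $e=\tau\eta$ we have $\delta=Y+eU$, which gives one test. For the other, $y\leftarrow\delta$ makes $\alpha=-(Y+eU)$, and afterwards $y\leftarrow\alpha$ restores the state.

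*Pattern $\Gamma_3$.* Hold $(w,y)=(Y,U)$, and use $x$ and $u$ as scratch space. Both numbers can be guessed directly. After $x\leftarrow\beta$ we have $\delta=Y-U$, and after $x\leftarrow\delta$ we have $\beta=U-Y$. This gives both tests, with $e=-1$.

The following programs work for any initial contents of $x$ and $u$.

| Name | Case | Instructions | Image of $(Y,U)$ |
|---|---|---|---|
| Swap | any $\tau$ | $u\leftarrow\alpha,\ x\leftarrow\beta,\ w\leftarrow\delta,\ y\leftarrow\alpha$ | $(U,Y)$ |
| Add | $\tau=0$ | $u\leftarrow\alpha,\ x\leftarrow\gamma,\ w\leftarrow\delta,\ x\leftarrow\beta,\ y\leftarrow\alpha,\ w\leftarrow\delta$, Swap | $(Y+U,U)$ |
| Reflect | $\tau=1$ | $u\leftarrow\alpha,\ x\leftarrow\gamma,\ w\leftarrow\delta$ | $(-Y-U,U)$ |
| Scale | $\tau=1$ | $x\leftarrow\beta,\ u\leftarrow\gamma,\ x\leftarrow\delta,\ w\leftarrow\alpha,\ y\leftarrow\beta$, Swap | $(Y,-2U)$ |

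Each program can be inverted on its image. Put guesses of $x$ and $u$ at both ends, and read the list of guesses and tests backwards. Every guess and every test is a symmetric relation on states, so the reversed list computes the converse relation on held pairs.

For $\tau=0$, Add and its inverse give $g=1$. For $\tau=1$, run Reflect, Scale, Reflect, and the inverse of Scale:

$$(Y,U)\to(-Y-U,U)\to(-Y-U,-2U)\to(Y+3U,-2U)\to(Y+3U,U).$$

This program and its inverse give $g=3$. Throughout, the entries can be taken to be fixed linear forms in the held numbers, so the size requirement holds. □

*Proof of Theorem 2.* By Lemmas 3 and 4, $A$ has an adder. Lemmas 1 and 2 then reduce 3-SAT to $\Pi(A)$. □

For totally unimodular matrices, tractability and integrality coincide. Let $L_k$ be the $k\times k$ lower triangular matrix of ones. In the variables $\mathbf x_\ell-\mathbf x_{\ell-1}\ge\mathbf 0$, the constraint matrix of (1) is the Kronecker product $L_k\otimes A$.

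**Theorem 3.** *For a totally unimodular 0/1 matrix $A$, the following are equivalent.*

*(a) $A$ is tame.*

*(b) $L_k\otimes A$ is totally unimodular for every $k$.*

*(c) On every instance of $\Pi(A)$, the linear relaxation of (1) has an integral optimal solution.*

*For any class of totally unimodular 0/1 matrices, with the matrix part of the input, the max sum problem is in P if all members are tame and NP-hard otherwise.*

*Proof.* Assume (a). Total unimodularity is preserved by repeating rows or columns and by forming block diagonal matrices, so consider a single block.

Suppose every column has at most two ones. The columns with two ones are the edges of a graph on the rows. This graph is bipartite, since an odd cycle would give a determinant of $\pm2$. The row $(\ell,i)$ of $L_k\otimes A$ has support $\{(a,j):a\le\ell,\ A_{ij}=1\}$. As $i$ ranges over one side of the bipartition, these supports form a laminar family. The incidence matrix of a union of two laminar families is totally unimodular [16], which gives (b).

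If every row has at most two ones, apply the same argument to $A^T$. This suffices because $L_k^T$ is $L_k$ with its rows and columns in reverse order.

Clearly (b) implies (c). If $A$ is wild, apply Lemma 1 to the last program of Lemma 2, with $N$ large enough. The fractional optimum exceeds the threshold and the integer optimum does not, so (c) fails.

The statement about classes follows from (b) and Theorem 2. □

With more registers available, large numbers are no longer needed. An *interval matrix* is a 0/1 matrix whose ones are consecutive in each row. Such matrices are totally unimodular.

**Theorem 4.** *The max sum problem is strongly NP-hard on the class of interval matrices.*

*Proof.* We reduce from exact cover by 3-sets [17] on $d$ points. Take columns $w,x,u,y_1,\dots,y_d$ and rows

$$\alpha=x+u+\sum_i y_i,\qquad\beta=x+w,\qquad\gamma=x,\qquad\delta_i=y_i.$$

Hold $x=0$, $y_i=Y_i$, $u=-\sum_iY_i$ and $w=U$. The addition program for $\Gamma_2$, with $y_i$ in place of $y$, adds $U$ to $Y_i$.

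For each 3-set, guess $U$ and check that $0\le U\le1$. To do this, test $\beta\le1$, run $x\leftarrow\beta$, test $\gamma\le0$, and run $x\leftarrow\gamma$. Then add $U$ to the three counters of the set. At the end, test $\delta_i=1$ for every $i$.

Runs correspond to exact covers and are $d$-bounded. Lemma 1 therefore produces only polynomial numbers. □

## 4 The Max Ratio Objective

We first apply our programs to flow. Here all values are equal and only the capacities change.

**Theorem 5.** *There is a fixed acyclic network with 26 nodes on which integral incremental flow, with binary capacities and $k$ in the input, is NP-hard under both the max ratio and the max sum objective.*

*Proof.* Let $A$ be $\Gamma_2$ with $\eta=1$ and $\tau=0$, and fix an order of its four rows. Its incidence graph is a tree.

For each column $j$, create nodes $s_j,t_j$ and arcs $(s,s_j)$ and $(t_j,t)$. For each row $i$, create two arcs $a_i^+$ and $a_i^-$ on four new nodes. For each column $j$ and each sign, add connecting arcs *owned* by $j$. They form a *route* from $s_j$ to $t_j$ that passes, in order, through the arcs of that sign for the rows containing $j$.

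The two routes of $j$ are the only $s_j$-$t_j$ paths. To see this, note that any such path stays within one sign and visits distinct rows. The owners of its connecting arcs, alternating with these rows, form a closed walk in the incidence tree. If the owner changed at some row, the rest of the walk would join two neighbors of that row while avoiding it. This is impossible in a tree.

Take the program and the number $N$ that Lemma 2 builds from a formula. Use one level per instruction, with offsets $\mathbf o_\ell$ as in Lemma 1. At level $\ell$, give $(s,s_j)$ and $(t_j,t)$ capacity $2o_{\ell j}$.

A test of row $i$ with constant $c$ at level $\ell$ bounds the flow on $a_i^+$ by $(A\mathbf o_\ell)_i+c$. An equality test also bounds the flow on $a_i^-$ by $(A\mathbf o_\ell)_i-c$. The capacity of each row arc or connecting arc at level $\ell$ is the minimum of $2\sum_jo_{kj}$ and its bounds at level $\ell$ or later.

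An $N$-bounded run gives an incremental flow that saturates all source arcs at every level: send $o_{\ell j}\pm z_{\ell j}$ along the two routes of $j$. In particular, if some capacity is negative then the formula is unsatisfiable.

Conversely, suppose an incremental flow saturates all source arcs at every level. Then it also saturates all sink arcs. So nothing is added at a test level, and the flow added at a guess of $j$ goes from $s_j$ to $t_j$ along the two routes of $j$. Let $z_{\ell j}$ be the total sent so far along the positive route, minus $o_{\ell j}$. The arcs $a_i^\pm$ then carry $(A\mathbf o_\ell)_i\pm(A\mathbf z_\ell)_i$, so the bounds show that $(\mathbf z_\ell)$ is a run.

The max sum optimum reveals whether such a saturating flow exists. For max ratio, first check that each level can saturate the source arcs on its own, and then ask whether ratio $1$ is achievable. □

We finish with the cases of matching left open in [1].

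**Theorem 6.** *Max ratio incremental bipartite matching is equivalent to bipartite exact matching under polytime Turing reductions in each of the following cases:*

*(a) unit weights and any fixed $k\ge3$;*

*(b) integer weights given in unary and any fixed $k\ge2$.*

*With $k$ in the input, the problem is NP-hard for unit weights.*

The next lemma turns targets for the individual levels into a target ratio.

**Lemma 5.** *Suppose $\mathrm{OPT}_k\ge1$, and let $T_\ell\le\mathrm{OPT}_\ell$ be nonnegative integer targets whose deficits $d_\ell=\mathrm{OPT}_\ell-T_\ell$ are strictly increasing. Put $K=\mathrm{OPT}_k+1$. One can add at most $K^2$ isolated unit edges so that ratio $1-1/K$ is achievable exactly when some matching of the original graph has $v(M_\ell)\ge T_\ell$ for all $\ell$.*

*Proof.* Add edges so that the optimum of level $\ell$ becomes $K(d_\ell+1)-1$. The number of added edges required by level $\ell$ is nonnegative and non-decreasing in $\ell$, so this is possible. An optimal solution may take all of them. It reaches ratio $1-1/K$ at level $\ell$ exactly when its shortfall there is at most $d_\ell+1-1/K$. The shortfall is an integer, so this means that it is at most $d_\ell$. □

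*Proof of Theorem 6.* We first reduce to exact matching. Let $W$ be one more than the total weight, and multiply the weight of each level $\ell$ edge by $W^{\ell-1}$. The new weight of a matching determines every $v(M_\ell)$. For fixed $k$ there are polynomially many possible totals, so it suffices to decide which are attained.

Add a second copy of the graph and join each vertex to its copy, giving all new edges weight zero. The graph stays bipartite, and every original matching extends to a perfect matching of the same weight. Replace each edge of weight $a\ge1$ by a path with $2a-1$ edges whose odd-numbered edges are red. The question is now an instance of exact matching, and deleting edges one at a time recovers the matching itself.

For the converse, repeating the last level changes nothing. So it is enough to treat $k=3$ in (a) and $k=2$ in (b). We may assume that the given graph has $n$ vertices on each side and has a perfect matching. We also answer no whenever a target below exceeds the optimum of its level.

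*Unit weights.* Consider a bipartite multigraph in which some edges have colors $1,\dots,h$. We ask for a perfect matching with exactly $q_c$ edges of each color $c$, where $q_c$ is at most the number $R_c$ of edges of that color. For $h=1$ this is exact matching. For unbounded $h$ it includes 3-dimensional matching, which is NP-hard [17].

Put $k=3h$. Give uncolored edges level $2$. Replace each edge of color $c$ by a path of five edges with levels

$$2,\quad 3c-1,\quad 3c-2,\quad 3c-1,\quad 3c .$$

Call the result $G'$. Its perfect matchings correspond to those of the multigraph. One that uses $m_c$ edges of color $c$ contains $m_c$, $2R_c-2m_c$ and $m_c$ edges at levels $3c-2$, $3c-1$ and $3c$, together with $n$ further edges at level $2$. Hence $|M_{3c-2}|-m_c$, $|M_{3c-1}|+m_c$ and $|M_{3c}|$ are all constants.

Let $T_\ell$ be the value of $|M_\ell|$ obtained by setting every $m_c=q_c$. A perfect matching meets these targets exactly when it has the required color counts.

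To make the deficits increasing, we add gadgets. Put $\Lambda=k|V(G')|$, and define the *score* of a matching to be $\Lambda|M|+\sum_\ell|M_\ell|$. Every perfect matching of $G'$ scores $\Lambda T_k+\sum_\ell T_\ell$, and every other matching of $G'$ scores less.

Let $r=\Lambda+k$. An *$\ell$-gadget*, for $\ell\ge2$, is a new path with $r$ even-numbered edges of level $1$ and $r+1$ odd-numbered edges of level $\ell$. An even edge scores $r$ and an odd edge scores at most $r-1$. Since $(r+1)(r-1)<r^2$, the even edges form the unique matching of maximum score in the gadget.

Adding an $\ell$-gadget and raising every target by $r$ increases the deficits at levels $\ell,\dots,k$ by one. Polynomially many gadgets therefore make the deficits strictly increasing.

A matching that meets all the new targets has maximum score. So it takes the even edges of every gadget and is perfect on $G'$, where it must meet the old targets. Conversely, a matching of $G'$ that meets the old targets meets the new ones once the even edges are added. Lemma 5 now gives both the reduction for $k=3$ and NP-hardness for unbounded $k$.

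*Unary weights.* Give red edges level $1$ and weight $n$, and all other edges level $2$ and weight $n+1$. For $0\le q\le n$, put $T_1=qn$ and $T_2=n(n+1)-q$. The second target forces a perfect matching with at most $q$ red edges. The first forces at least $q$ red edges.

Let $H=n(n+1)+1$. Add a new path consisting of a level $1$ edge of weight $H$ and a level $2$ edge of weight $2H$, and raise both targets by $H$. The first target forces the new level $1$ edge, so the answer is unchanged. Now $d_1\le n^2<H\le d_2$, and Lemma 5 applies. □
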